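\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tx}{{\sf Tx}}
\newcommand{\Rx}{{\sf Rx}}

\begin{document}

\title{A Short Proof for the Two-User Erasure Interference Channel with Spatial Correlation and Delayed CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Vahid and Calderbank characterized the capacity region of the two-user binary erasure interference channel with delayed channel state information and spatial correlation. In their model the state is i.i.d.\ over time, all four links are on with the same probability, the two links leaving each transmitter have a given correlation coefficient, and the links of different transmitters are independent. This paper gives a short, self-contained proof of their theorem. Each transmitter repeats a bit until some link carries it, and after its last bit it sends random parities of the bits that reached the other receiver. Each receiver solves one linear system, and one union bound shows that the solution is unique with high probability. The same argument covers the whole region for all feasible channel parameters, with no corner points, time-sharing, or auxiliary multicast code.
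\end{abstract}

\section{Introduction}
\label{Section:Introduction}

A transmitter that learns the channel state late cannot avoid causing interference, but it can find out which interference it caused. Retransmitting that interference helps both receivers, since one of them wants it and the other wants to cancel it. This idea underlies the results on erasure broadcast channels with feedback~\cite{GT} and on multi-antenna broadcast channels with delayed channel state information at the transmitter (CSIT)~\cite{MT}.

For the two-user erasure interference channel with independent and identically distributed links, Vahid, Maddah-Ali, and Avestimehr~\cite{VMA} found the capacity region using a scheme with up to five phases. Vahid and Calderbank simplified that scheme and showed that a transmitter needs only the past states of its outgoing links~\cite{VClocal}. They then determined the region when these two links are correlated~\cite{VC}, and later allowed correlation at the receivers as well~\cite{VCjournal}.

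In these results most of the work lies in achievability. The protocol of~\cite{VC} sorts the bits that reach the unintended receiver into two queues. It pads the queues, combines them according to which one is longer, and passes the result to a code for a two-multicast problem. A third phase delivers the remainder, again in one of two ways. The analysis is written out for the symmetric rate point, and the other corner points are said to be similar. The protocol of~\cite{VCjournal} is also built on combining these two queues.

Here we prove the theorem of~\cite{VC} in full without those steps. We keep the first phase, but treat all the bits that reached the unintended receiver as a single common message, and we fill the rest of the block with random parities of it. The two transmitters change phase at their own times. Each receiver decodes its own message together with the other user's common message, using the entire block at once. It then faces a multiple-access problem with three error events. Two of them give the inequalities of the theorem. The third gives a convex combination of the two individual rate bounds, and so costs nothing.

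The ingredients have precedents. The first phase is that of~\cite{VClocal,VC}, and those papers also use random linear combinations of queued bits. Decoding a common part of the interfering message is due to Han and Kobayashi~\cite{HK}, and the split into three error events is the usual one for multiple-access channels~\cite[Ch.~4]{EK}. Closest in spirit is the work of Yi, Yang, Gesbert, and Kobayashi~\cite{YYGK} on Gaussian MIMO networks. They send quantized past interference as a common message in a block-Markov scheme, and obtain a whole degrees-of-freedom region without treating its corners separately. Our converse is the argument of~\cite{VMA,VC}, which is already short and is included for completeness. The contribution of this paper is the achievability proof in Section~\ref{Section:Achievability}.

\section{Problem Formulation}
\label{Section:Problem}

We use the model of~\cite{VC}. Let $\bar{i}=3-i$ for $i=1,2$. At time $t$, transmitter $\Tx_i$ sends $X_i[t]\in\mathbb{F}_2$ and receiver $\Rx_i$ observes
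\begin{equation}
Y_i[t]=G_{ii}[t]X_i[t]\oplus G_{\bar{i}i}[t]X_{\bar{i}}[t].
\end{equation}
Here $G_{ij}[t]\in\{0,1\}$ is the gain of the link from $\Tx_i$ to $\Rx_j$, and the link is \emph{on} if its gain is $1$. The state $G[t]$, which consists of the four gains, is i.i.d.\ over time. We write $G^t=(G[1],\ldots,G[t])$, and likewise for other sequences.

Each link is on with probability $p$, and $q=1-p$. The pairs $(G_{11}[t],G_{12}[t])$ and $(G_{21}[t],G_{22}[t])$ are independent. Within each pair the correlation coefficient is $\rho\in[-1,1]$, meaning that
\begin{equation}
\Pr\left(G_{i1}[t]=G_{i2}[t]=1\right)=p^2+pq\rho .
\end{equation}
Let $\mathcal{S}_\rho$ be the set of $p\in[0,1]$ for which such a distribution exists. If $p=0$, nothing is received and the capacity region is the origin, so we assume $p>0$. Put
\begin{equation}
\label{Eq:Beta}
\beta=\frac{2p-pq\rho-p^2}{p},\qquad r=1-q^2 .
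\end{equation}
By inclusion--exclusion, for $i=1,2$,
\begin{align}
\Pr\left(G_{i1}[t]=1\text{ or }G_{i2}[t]=1\right)&=\beta p, \label{Eq:TxOn}\\
\Pr\left(G_{1i}[t]=1\text{ or }G_{2i}[t]=1\right)&=r. \label{Eq:RxOn}
\end{align}
In particular, (\ref{Eq:TxOn}) shows that $\beta\geq1$.

In a code of length $n$ and rates $(R_1,R_2)$, the message $W_i$ is uniform over $\lceil 2^{nR_i}\rceil$ values, and $W_1$, $W_2$, and $G^n$ are mutually independent. The input $X_i[t]$ is a function of $(W_i,G^{t-1})$, and $\Rx_i$ estimates $W_i$ from $(Y_i^n,G^n)$. A rate pair is achievable if there are codes for which both average error probabilities tend to zero as $n\to\infty$. The capacity region $\mathcal{C}(p,\rho)$ is the closure of the set of achievable pairs.

\section{Statement of the Main Results}
\label{Section:Main}

\begin{theorem}[Vahid and Calderbank~\cite{VC}]
\label{THM:Capacity}
For the channel of Section~\ref{Section:Problem}, with $\rho\in[-1,1]$, $p\in\mathcal{S}_\rho$, and $p>0$, the region $\mathcal{C}(p,\rho)$ consists of the pairs $(R_1,R_2)$ that satisfy
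\begin{equation}
\label{Eq:Capacity}
\left\{\begin{array}{ll}
0\leq R_i\leq p, & i=1,2,\\[1mm]
R_i+\beta R_{\bar{i}}\leq\beta\left(1-q^2\right), & i=1,2.
\end{array}\right.
\end{equation}
The region is achieved by encoders that are linear in the message and in which $X_i[t]$ depends only on $W_i$, $G_{i1}^{t-1}$, and $G_{i2}^{t-1}$.
\end{theorem}

The proof uses the chain rule for entropy, Fano's inequality, the weak law of large numbers, and elementary linear algebra. It takes no lemma from earlier papers on this channel.

To see why the scheme works, divide the second line of (\ref{Eq:Capacity}) by $\beta$ and exchange the indices:
\begin{equation}
\label{Eq:Count}
R_i+\frac{1}{\beta}R_{\bar{i}}\leq r,\qquad i=1,2.
\end{equation}
This compares a number of unknowns with a number of equations. In our scheme a fraction $1/\beta$ of the bits of $\Tx_{\bar{i}}$ ever affects $\Rx_i$. That receiver therefore has about $n(R_i+R_{\bar{i}}/\beta)$ unknowns, and it collects about $nr$ equations. At $\rho=1$ we have $\beta=1$, and each receiver decodes both messages. At $\rho=-1$ and $p=1/2$ we have $\beta=2$, and each receiver decodes only half of the interfering message.

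\section{Converse Proof of Theorem~\ref{THM:Capacity}}
\label{Section:Converse}

We begin with the entropy inequality of~\cite{VMA,VC}.

\begin{lemma}
\label{Lemma:Leakage}
Every code for the channel of Section~\ref{Section:Problem} satisfies
\begin{equation}
H\left(Y_1^n|W_2,G^n\right)\leq\beta H\left(Y_2^n|W_2,G^n\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_t=(W_2,Y_1^{t-1},Y_2^{t-1},G^{t-1})$, and let $h_t=H(X_1[t]\,|\,Z_t)$. The pair $(X_1[t],Z_t)$ is independent of $(G[t],\ldots,G[n])$, and $Z_t$ determines $X_2[t]$. Given $(Z_t,G^n)$, the output $Y_j[t]$ is thus equivalent to $X_1[t]$ if $G_{1j}[t]=1$, and is known otherwise. By (\ref{Eq:TxOn}),
\begin{align*}
H\left(Y_1[t],Y_2[t]\,|\,Z_t,G^n\right)&=\beta p\,h_t,\\
H\left(Y_2[t]\,|\,Z_t,G^n\right)&=p\,h_t.
\end{align*}
The chain rule now gives
\begin{align*}
H\left(Y_1^n|W_2,G^n\right)&\leq H\left(Y_1^n,Y_2^n|W_2,G^n\right)\\
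&=\beta\sum_{t=1}^nH\left(Y_2[t]\,|\,Z_t,G^n\right)\\
&\leq\beta H\left(Y_2^n|W_2,G^n\right),
\end{align*}
where the last step removes $Y_1^{t-1}$ from the conditioning.
\end{proof}

Let $(R_1,R_2)$ be achievable. By Fano's inequality there are $\epsilon_n\to0$ such that
\begin{align}
n(R_1-\epsilon_n)&\leq I\left(W_1;Y_1^n|W_2,G^n\right)\nonumber\\
&\leq H\left(Y_1^n|W_2,G^n\right), \label{Eq:Fano1}\\
n(R_2-\epsilon_n)&\leq I\left(W_2;Y_2^n|G^n\right)\nonumber\\
&\leq nr-H\left(Y_2^n|W_2,G^n\right). \label{Eq:Fano2}
\end{align}
The last step uses (\ref{Eq:RxOn}) and the fact that $Y_2[t]=0$ when both links into $\Rx_2$ are off. Given $(W_2,G^n)$, the bit $Y_1[t]$ is known unless $G_{11}[t]=1$. Hence the right side of (\ref{Eq:Fano1}) is at most $np$, and $R_1\leq p$. Adding $\beta$ times (\ref{Eq:Fano2}) to (\ref{Eq:Fano1}) and applying Lemma~\ref{Lemma:Leakage} gives $R_1+\beta R_2\leq\beta r$. The other two bounds follow by exchanging the users.

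\section{Achievability Proof of Theorem~\ref{THM:Capacity}}
\label{Section:Achievability}

Fix $R_1,R_2\geq0$ with
\begin{equation}
\label{Eq:Strict}
R_i<p,\qquad R_i+\frac{1}{\beta}R_{\bar{i}}<r,\qquad i=1,2.
\end{equation}
Since $p,r>0$, such pairs are dense in the region (\ref{Eq:Capacity}), so it is enough to achieve them. Write $W_i$ as a string of $k_i=\lceil nR_i\rceil$ bits. Before transmission, draw independent uniform vectors $c_i[t]\in\mathbb{F}_2^{k_i}$ for $i=1,2$ and $t=1,\ldots,n$, and make them part of the code.

\medskip
\noindent{\bf Phase 1}: $\Tx_i$ sends its bits in order. It repeats each bit until the first time slot in which at least one of its two links is on. The bit is \emph{common} if the cross link $G_{i\bar{i}}$ is on in that slot, and \emph{private} otherwise. Let $V_i$ and $U_i$ be the vectors of common and private bits, and let $|V_i|$ and $|U_i|$ be their lengths.

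\medskip
\noindent{\bf Phase 2}: In every slot after its own Phase~1 has ended, up to time $n$, $\Tx_i$ sends
\begin{equation}
X_i[t]=\langle c_i[t],V_i\rangle ,
\end{equation}
the inner product over $\mathbb{F}_2$ of $V_i$ with the first $|V_i|$ entries of $c_i[t]$.

Both phases use only the past states of the links leaving $\Tx_i$. The slots in which each bit is sent, and its label as common or private, depend on the states alone.

\medskip
\noindent{\bf Decoding}: We describe $\Rx_1$; the other receiver is symmetric. It declares failure if either transmitter has not completed Phase~1 by time $n$. Otherwise, since no private bit of $\Tx_2$ ever reaches it, its observation has the form
\begin{equation}
Y_1^n=A(U_1,V_1,V_2),
\end{equation}
where $A$ is a linear map determined by $G^n$ and the vectors $c_i[t]$. If $A$ is injective, $\Rx_1$ solves this system and recovers $W_1$ from $(U_1,V_1)$. If not, it declares failure.

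For a nonempty set $S\subseteq\{1,2\}$, define
\begin{align}
d_S&=|U_1|+\sum_{j\in S}|V_j|,\\
\mathcal{T}_S&=\left\{t\leq n:\ G_{j1}[t]=1\text{ for some }j\in S\right\}.
\end{align}

\begin{lemma}
\label{Lemma:Rank}
Fix any realization of $G^n$ in which both transmitters complete Phase~1. Then, over the choice of the vectors $c_i[t]$,
\begin{equation}
\label{Eq:Union}
\Pr\left(A\text{ is not injective}\right)\leq\sum_{\emptyset\neq S\subseteq\{1,2\}}2^{\,d_S-|\mathcal{T}_S|}.
\end{equation}
\end{lemma}

\begin{proof}
Define the \emph{type} of a vector $z=(u_1,v_1,v_2)$ to be the set $\{j:v_j\neq0\}$. A nonzero vector of empty type is not in the kernel of $A$: when $v_2=0$, each bit of $u_1$ appears by itself as a coordinate of $Az$.

Now fix $S\neq\emptyset$. The vectors of type $S$ lie in the space
\[
E_S=\left\{z:\ v_j=0\text{ for }j\notin S\right\},
\]
which has dimension $d_S$. Call a slot $t\in\mathcal{T}_S$ \emph{coded} if, for some $j\in S$, we have $G_{j1}[t]=1$ and $\Tx_j$ is in Phase~2. Call the other slots of $\mathcal{T}_S$ \emph{uncoded}, and let $a$ be their number.

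\emph{Each uncoded slot halves the number of candidates.} In an uncoded slot $t$, the equation $(Az)[t]=0$ on $E_S$ involves no parity, because the parities of a transmitter outside $S$ vanish on $E_S$. It does involve a Phase~1 bit of some $\Tx_j$ with $j\in S$. This bit belongs to $(u_1,v_1)$ if $j=1$ and to $v_2$ if $j=2$, so it is a free coordinate of $E_S$. It occurs in no other uncoded equation, since a bit is not repeated once a link has carried it. The $a$ uncoded equations are therefore linearly independent on $E_S$. They have $2^{d_S-a}$ solutions in $E_S$, and this set of solutions does not depend on the vectors $c_i[t]$.

\emph{Each coded slot halves the chance that a candidate survives.} Fix one of these solutions $z$ that has type $S$. In a coded slot $t$, the bit $(Az)[t]$ contains a term $\langle c_j[t],v_j\rangle$ with $v_j\neq0$. This term is uniform and independent of the rest of the sum, so $(Az)[t]$ is uniform. Different slots use independent vectors. Hence $Az$ vanishes in all the coded slots with probability $2^{-(|\mathcal{T}_S|-a)}$.

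By the union bound, the kernel contains a vector of type $S$ with probability at most
\[
2^{d_S-a}\cdot2^{-(|\mathcal{T}_S|-a)}=2^{d_S-|\mathcal{T}_S|}.
\]
Summing over $S$ proves the lemma.
\end{proof}

It remains to evaluate the exponents for a random channel. Transmitter $\Tx_i$ completes Phase~1 whenever its direct link is on in at least $k_i$ of the $n$ slots. Since $R_i<p$, this has probability tending to one.

To define $U_i$ and $V_i$ in all cases, continue the state sequence and Phase~1 beyond time $n$. The $\ell$th bit of $\Tx_i$ is labeled in the $\ell$th slot in which one of its links is on. The states in these slots are i.i.d., and by (\ref{Eq:TxOn}) the cross link is on in each with probability $p/(\beta p)=1/\beta$. Thus $|V_i|$ is binomial with parameters $k_i$ and $1/\beta$. The weak law of large numbers gives the following limits in probability:
\begin{equation*}
\renewcommand{\arraystretch}{1.4}
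\begin{array}{c|c|c}
S & \lim d_S/n & \lim|\mathcal{T}_S|/n\\ \hline
\{1\} & R_1 & p\\
\{2\} & \left(1-\frac{1}{\beta}\right)R_1+\frac{1}{\beta}R_2 & p\\
\{1,2\} & R_1+\frac{1}{\beta}R_2 & r
\end{array}
\end{equation*}
In each row the first limit is strictly smaller than the second. For the first and third rows this is (\ref{Eq:Strict}). In the second row, since $\beta\geq1$, the first limit is a convex combination of $R_1$ and $R_2$, both of which are less than $p$.

Consequently there is a $\delta>0$ such that, with probability tending to one, both transmitters complete Phase~1 and the right side of (\ref{Eq:Union}) is at most $3\cdot2^{-\delta n}$. The failure probability of $\Rx_1$, averaged over the vectors $c_i[t]$, therefore tends to zero. The same holds for $\Rx_2$. For each $n$, fix vectors $c_i[t]$ for which the sum of the two failure probabilities is at most its average. Failure does not depend on the messages, and a receiver that does not fail decodes correctly. Hence $(R_1,R_2)$ is achievable, and Theorem~\ref{THM:Capacity} is proved.\hfill$\square$

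\begin{remark}
\label{Remark:Rx}
Independence between the links of different transmitters was used only to compute $r=1-q^2$. Suppose instead that $G[t]$ is i.i.d.\ over time with any joint law in which every link is on with probability $p>0$ and (\ref{Eq:TxOn}) and (\ref{Eq:RxOn}) hold for $i=1,2$ with some $\beta$ and $r$. The same proof shows that the capacity region is (\ref{Eq:Capacity}) with $r$ in place of $1-q^2$. This recovers the finite-field part of~\cite[Theorem~1]{VCjournal}, which allows correlation at the receivers.
\end{remark}

\section{Conclusion and Future Directions}
\label{Section:Conclusion}

We gave a short proof of the capacity theorem of~\cite{VC}. The first phase limits the interference from each user to a fraction $1/\beta$ of its message. After that, random parities and joint decoding are sufficient, and the inequalities of the theorem appear as comparisons between unknowns and equations.

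Lemma~\ref{Lemma:Rank} concerns a fixed realization of the states, so it also applies when the links are on with different probabilities. In that setting the condition for $S=\{2\}$ need not follow from the individual rate bounds, and we make no claim that the scheme is optimal. It would be interesting to determine for which such channels it is.

\end{document}
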